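# Optimal Delay in Chasing Contests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chasing contest of Chen and Liu (2024), a present-biased leader needs one breakthrough and a time-consistent chaser needs two. We study the principal's choice among all dynamic disclosure policies, including private, noisy and history-dependent ones. We assume that the leader is sophisticated, adjusts his effort freely and is at least as fast as the chaser. The chaser chooses only when to quit, and her cost lies below an explicit bound. With or without a deadline, every policy is then dominated by one that truthfully announces the chaser's first breakthrough after a deterministic, date-dependent delay: by every date, the innovation is at least as likely to have arrived. Without a deadline and under exponential discounting, the optimal delay is constant, possibly zero or infinite, and we find it in closed form. The results also apply to symmetric equilibria of a team of time-consistent free riders who share their information.

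## 1 Introduction

A rival can push a procrastinator to work, but the push depends on what he knows about the rival's progress. A sponsor who observes that progress therefore has an incentive instrument that costs no prize money.

Chen and Liu (2024) introduce the *chasing contest* to study this instrument. They compare the *public* contest, which announces the chaser's first breakthrough at once, with the *hidden* contest, which never announces it. A principal has many other options. She can hold periodic reviews, add noise to a scoreboard, raise false alarms, or tell the two contestants different things. This paper asks which of all these policies produces the innovation soonest.

The difficulty is that a sophisticated procrastinator responds to information he has not yet received. He works today only if he cannot count on his future selves, and their behavior depends on what they will be told. His current belief thus does not determine his current effort.

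### 1.1 Main Findings

We consider a sophisticated leader who may vary his effort at every instant and is at least as fast as the chaser. The chaser decides when to quit, and her cost satisfies Assumption 1 below.

Theorem 1 shows that the principal needs only one message, which is true and may be late. For every disclosure policy there is a deterministic delay schedule under which the innovation arrives weakly earlier, in the sense of first-order stochastic dominance. The leader's ex ante payoff is unchanged. For any deadline and any preference for earlier innovation, the design problem thus reduces to the choice of one function of time.

Theorem 2 solves this problem when there is no deadline and the principal discounts exponentially. A severely biased leader should be told nothing. Otherwise, as long as he procrastinates at all, the breakthrough should be announced after a constant finite delay, given by a quadratic equation. In this range the hidden contest is never optimal, and the public contest is optimal exactly when the discount rate reaches an explicit threshold. Corollary 2 shows that, in the same range, optimal schedules for long deadlines converge to this delay.

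Delay balances two forces. Withholding news keeps the leader suspicious, so he works even when the chaser is in fact behind. The prospect of receiving news also makes him work, because bad news would destroy part of the lead he is counting on. The hidden contest uses only the first force, and the public contest only the second.

### 1.2 Related Literature

The closest paper is Chen and Liu (2024), from which we take the environment and the leader's incentive condition. Preferences follow Harris and Laibson (2013). Brocas and Carrillo (2001) and Saraf et al. (2020) show that competition can mitigate procrastination. Carrillo and Mariotti (2000) and Habibi (2020) study information for a single time-inconsistent agent.

Optimal delays are known in other persuasion problems. Ely (2017) shows that a delayed beep is optimal when a principal wants to keep a myopic agent from reacting to a Poisson event. Ball (2023) obtains delayed reporting in a linear-quadratic model in which information rewards obedience. Here the principal wants the reaction, the receiver is forward-looking, and his effort cannot be observed or rewarded. Ely and Szydlowski (2020) and Farhadi and Teneketzis (2020) persuade forward-looking agents who choose when to stop.

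Feedback in dynamic contests among time-consistent players is studied by Halac et al. (2017), Bimpikis et al. (2019) and Ely et al. (2023). Our leader's partial effort resembles the symmetric equilibrium of Keller et al. (2005). The link between free riding and procrastination appears in Bonatti and Hörner (2011).

Section 2 presents the model, and Section 3 analyzes arbitrary policies. Section 4 states the dominance theorem. Section 5 computes the optimal delay and compares it with the public and hidden contests. Section 6 discusses extensions and limits, and Section 7 concludes. Proofs are in the Appendix.

## 2 The Model

A prize $v$ goes to the first contestant to finish before the deadline $T\in(0,\infty]$. The leader (he) needs one breakthrough. Effort $a_t\in[0,\lambda]$ produces it at rate $a_t$ and has flow cost $ca_t$, where $c>0$. The chaser (she) needs two breakthroughs. While she works, they arrive at rate $1$ and she pays a flow cost $\hat c\in(0,v)$. She starts at date $0$ and may quit irreversibly at any time. Efforts are unobserved, and contestants do not discount exponentially. Up to the unit of time, Chen and Liu's technology is the case $\lambda=1$, $\hat c=c$.

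The leader is sophisticated. He weighs everything after the current instant by $\beta\in(c/v,1)$. Write
$$\delta=\frac{\beta v-c}{\beta(v-c)},\qquad \varphi=\frac{\hat c}{v-\hat c},\qquad \kappa=1-\delta,\qquad \theta=\frac{\delta}{\kappa},\qquad \Lambda=1+\lambda .$$
A smaller $\delta\in(0,1)$ means a stronger bias.

Since the leader's success ends the game, we describe play along the histories in which he has not succeeded. Let $\tau_1$ and $\tau_2$ be the dates of the chaser's breakthroughs. The principal commits to a *disclosure policy*, which is any rule for sending messages to either contestant as a function of past breakthroughs, past messages and random draws.

Formally, a policy generates filtrations $(\mathcal G_t)\subseteq(\mathcal F_t)$ satisfying the usual conditions. The larger one records all messages and the chaser's history. Her next breakthrough has $\mathcal F$-intensity $1$ while she works. The smaller one is the leader's information, and $\tau_2$ is a stopping time for it. His effort is $\mathcal G$-progressive, so it does not depend on his own payoff-irrelevant past effort. He succeeds when $A_t=\int_0^ta_s\,ds$ reaches an independent unit exponential variable.

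His conditional probability of winning is
$$W_t=E\big[1-e^{-(A_{\tau_2\wedge T}-A_t)}\mid\mathcal G_t\big],\qquad t<\tau_2\wedge T.$$
We take the right-continuous version and set $W_t=0$ afterward. His expected future effort also equals $W_t$, so his continuation payoff is $(v-c)W_t$. The current self's marginal gain from effort is therefore
$$\beta[v-(v-c)W_t]-c=\beta(v-c)(\delta-W_t).$$

**Definition 1.** In an *equilibrium*, the chaser quits optimally and, almost everywhere while the contest runs,
$$a_t=\lambda\ \text{ if } W_t<\delta,\qquad a_t=0\ \text{ if } W_t>\delta. \tag{1}$$

Condition (1) is the incentive condition in Chen and Liu's Lemma 1. Their leader works in a single spell, and they find its start by evaluating the condition at the payoff from working nonstop. We let effort vary freely and use the actual continuation payoff. This changes behavior. For example, a leader who is level with the chaser and idles until a date $x$ with $W_x=\delta$ has $W_t=\delta e^{-(x-t)}<\delta$ beforehand, which violates (1). Our equilibria accordingly involve partial effort.

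**Assumption 1.** *We have $\lambda\ge1$ and $\Lambda\varphi<1-e^{-\Lambda T}$. If $T<\infty$, the date $y$ defined by $\Lambda\varphi=1-e^{-\Lambda(T-y)}$ satisfies $1-e^{-\lambda(T-y)}\le\delta$.*

Set $y=\infty$ if $T=\infty$. The conditions on $\varphi$ hold whenever the chaser's cost is small enough. For $\lambda=1$, the last one reads $\delta\ge1-\sqrt{1-2\varphi}$. This is Case (iii) of Chen and Liu's Proposition 2, in which a chaser without a breakthrough affects the leader's start.

Let $\tau$ be the date of the innovation, with $\tau=\infty$ if nobody finishes, and let $Q(t)=\Pr(\tau>t)$. The principal prefers a smaller $\tau$.

## 3 Arbitrary Disclosure

### 3.1 The Chaser

**Lemma 1.** *Under Assumption 1, in every equilibrium of every policy, the chaser quits at $y$ if she has no breakthrough by then, and otherwise never quits.*

Let $\pi_s(t)$ be the leader's probability of winning if he exerts full effort from $t$ on and the chaser has $s\in\{0,1\}$ breakthroughs. Then
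$$\pi_1(t)=\frac\lambda\Lambda\big(1-e^{-\Lambda(T-t)}\big),\qquad \dot\pi_0=\Lambda\pi_0-\lambda-\pi_1\quad(t<y),$$
and $\pi_0(t)=1-e^{-\lambda(T-t)}$ for $t\geq y$. If $T=\infty$, then $\pi_0=1-\Lambda^{-2}$.

**Assumption 2.** $\pi_0(0)>\delta$.

If this fails, the leader exerts full effort under every policy. Both assumptions are maintained from now on. Define
$$x_1=\inf\{t:\pi_1(t)<\delta\},\quad x_0=\inf\{t:\pi_0(t)\le\delta\},\quad g=\delta-\pi_1,\quad \gamma=g/\kappa,$$
with $\inf\emptyset=\infty$. Thus $x_1\le x_0\le y$. Where $g>0$, let
$$\bar u(t)=\frac{\pi_0-\pi_1}{g},\qquad \bar\alpha(t,u)=\frac{\lambda\kappa u-\delta(u-1)}{g}.$$

### 3.2 The Leader

**Lemma 2.** *Each policy has at most one equilibrium effort process, up to null sets. With $p_t=\Pr(\tau_1\le t\mid\mathcal G_t)$, while the contest runs,*
$$(1-p_t)\min\{\delta,\pi_0\}+p_t\min\{\delta,\pi_1\}\le W_t\le\min\{\delta,\,(1-p_t)\pi_0+p_t\pi_1\}. \tag{2}$$
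*In particular, $W_0=\delta$, and the leader exerts full effort after $x_0$.*

Disclosure cannot change the leader's total expected effort. It determines when he works, and whether he works while the chaser is still behind.

The next lemma puts all policies in a common form. Say that a process has *drift* $\mu$ if subtracting $\int\mu\,dt$ leaves a $\mathcal G$-martingale. Let
$$M_t=e^{-A_t}\mathbf 1_{\{t<\tau_2\}},\qquad q_t=(1-p_t)M_t,$$
so that $Q(t)=EM_t$. Where $g>0$, also let
$$n_t=\frac{M_t(\delta-W_t)}{g},\qquad m_t=M_t-n_t,\qquad u_t=\frac{m_t}{q_t}.$$

**Lemma 3.** *On each compact subinterval of $[0,x_0]$ where $g>0$, we have $q\le m\le\bar uq$. Where $q>0$, there is $\alpha_t\in[0,\bar\alpha(t,u_t)]$ such that*
$$a=\theta\Big(1-\frac1u\Big)+\frac{\gamma\alpha}{u}. \tag{3}$$
*With $u=1$ and $\alpha=0$ where $q=0$, the drifts of $q$, $m$ and $n$ are, respectively,*
$$-(1+\theta)q+(\theta-\gamma\alpha)\frac qu,\qquad -(1+\theta)(m-q)-(1+\gamma)\alpha q,\qquad \alpha q-\Lambda n. \tag{4}$$

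In words, a leader with $W<\delta$ behaves like a mixture of two leaders. A mass $n$ has been told that the chaser has caught up. A mass $m$ has not been told and is indifferent about working. The two terms in (3) are the two forces of Section 1.1, suspicion and the risk of news.

## 4 Delayed Chasing Contest

A *delay schedule* is a function $d(t)\in[0,t]$ such that $t-d(t)$ is nondecreasing and right-continuous. The principal announces the chaser's first breakthrough at the first date $t$ with $\tau_1\le t-d(t)$, and sends no other interim message. The public contest is $d\equiv0$, and the hidden contest is $d(t)=t$.

**Definition 2.** A schedule is *admissible* if:

(i) $d(t)=t$ for $t<x_1$, and $d(t)=0$ for $t\ge x_0$;

(ii) on $(x_1,x_0]$, the function $u=1+d$ is locally Lipschitz, with $u\le\bar u$ and $\alpha:=1-\dot u\le\bar\alpha(t,u)$.

**Lemma 4.** *Every admissible schedule has an equilibrium. The leader exerts full effort after the announcement and after $x_0$, and otherwise follows (3), with $\alpha=0$ before $x_1$.*

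*Every sequence of admissible schedules has a subsequence converging to an admissible schedule, locally uniformly on $(x_1,x_0]$. Under such convergence, $Q$ converges pointwise.*

**Theorem 1.** *Let $T\in(0,\infty]$, and let Assumptions 1 and 2 hold. For every disclosure policy and every equilibrium of it, there is an admissible delay schedule $d$ whose equilibrium satisfies*
$$Q^d(t)\le Q(t)\qquad\text{at every date }t\le T.$$

**Corollary 1.** *Under the same assumptions, if the principal's payoff is any bounded nonincreasing function of $\tau$, some admissible delay schedule is optimal among all disclosure policies.*

Delay schedules correspond to the solutions of (4) with no martingale part. One cannot obtain the theorem simply by averaging that part away. By (3), a given flow of news raises effort most when $u$ is small. The principal can therefore gain temporarily by using noise to split the leader's beliefs and then directing news to the optimistic branch. The proof shows that this gain never covers its cost. Its main step is a strengthened form of convexity that survives backward induction both under silence and under the fastest useful release of news.

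## 5 Comparison

Suppose now that the principal maximizes $Ee^{-r\tau}$ with $r>0$. Let $k=1-\Lambda(1-\delta)$.

**Theorem 2.** *Let $T=\infty$, and let Assumptions 1 and 2 hold.*

*(i) If $\delta\le\lambda/\Lambda$, the hidden contest is optimal among all disclosure policies.*

*(ii) If $\delta>\lambda/\Lambda$, let $u^*$ be the positive root of*
$$kr\big(\Lambda+(1-k)r\big)u^2+k\big(\Lambda^2+(1-k-\lambda)r\big)u=\lambda\Lambda, \tag{5}$$
*and let $d^*=\max\{0,u^*-1\}$. Announcing the chaser's first breakthrough exactly $d^*$ units of time after it occurs is optimal among all disclosure policies. This schedule, $d(t)=\min\{t,d^*\}$, is the only optimal admissible one.*

*(iii) In case (ii), the hidden contest is not optimal. The public contest is optimal if and only if $r\ge\bar r$, where $\bar r$ is the positive root of*
$$k\big[(1-k)r^2+(2-k)r+\Lambda^2\big]=\lambda\Lambda .$$
*On $(0,\bar r)$, the delay $d^*$ is strictly decreasing in $r$.*

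Under the optimal delay, the uninformed leader's effort is $\theta t/(1+t)$ until $d^*$. It then jumps to $(\theta d^*+\gamma)/(1+d^*)$ and stays there. The jump occurs without any news, because from that date on news can arrive.

For example, let $\lambda=1$ and $\delta=0.55$. Then $\bar r\approx3.29$, and $r=1$ gives $d^*\approx1.04$. The principal holds the news for about as long as a breakthrough takes on average.

**Corollary 2.** *Let $\lambda/\Lambda<\delta<1-\Lambda^{-2}$, and let Assumption 1 hold for all large finite $T$. As $T\to\infty$, optimal admissible schedules converge locally uniformly to $\min\{t,d^*\}$. For all large $T$, the hidden contest is not optimal, and neither is the public contest if $r<\bar r$.*

## 6 Discussions

First, the results do not require a behavioral bias. Replace the leader by a team of $N$ time-consistent members, with $2\le N<v/c$. They receive the same messages and split the prize equally. Each supplies unobserved effort in $[0,\lambda/N]$ at unit cost $c$. In a symmetric profile with total effort $a$, each member's continuation payoff is $(v-c)W/N$. Changing one member's effort by $\zeta_t$ therefore changes his payoff by
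$$E\int_0^{\tau_2\wedge T}e^{-\int_0^t(a+\zeta)}\,\zeta_t\Big[\frac vN-c-\frac{v-c}NW_t\Big]dt .$$
The bracket is the marginal gain of Section 2 with $\beta=1/N$. Symmetric equilibria are thus exactly the solutions of (1), and both theorems apply to them.

Second, under the constant delay of Theorem 2, the chaser would not pause even if she could. The uninformed leader's effort is nondecreasing in time. Hence her winning probability $B(t)$ after a breakthrough at $t$ is nonincreasing, and it exceeds $\varphi$. In units of $v-\hat c$, her value before the breakthrough is
$$\int_t^\infty e^{-\int_t^s(1+a)}\big(B(s)-\varphi\big)ds\le B(t)-\varphi .$$
This inequality says that her marginal gain from effort is nonnegative.

Last, we make no claim about a naive leader, a leader confined to one work spell, or parameters outside Assumption 1. With a higher chaser cost, disclosure can also move her quitting date, which our argument does not cover. For finite $T$, we establish the form of an optimal policy but give no closed form for its schedule.

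## 7 Conclusion

With a sophisticated leader and under our assumptions, the principal of a chasing contest gains no speed from noise, false alarms or private messages. She only has to decide how long to hold a true report. Without a deadline and under exponential discounting, that decision reduces to a single number.

## Appendix A Proofs

Dots denote time derivatives, and primes denote derivatives in $u$. We use the identity
$$\dot g=\lambda-\Lambda\pi_1=\lambda\kappa-\delta+\Lambda g\ge0, \tag{6}$$
and two preliminary lemmas.

**Lemma A.1.** *We have $\pi_0\le\delta$ after $x_0$, and $g\le\lambda\kappa$ before $x_0$. At dates $t\le x_0$ with $g>0$, the function $\bar u\geq 1$ is nonincreasing and solves $\dot u=1-\bar\alpha(t,u)$, and $\bar\alpha(t,\cdot)\ge1$ on $[1,\bar u(t)]$.*

*Proof.* On $[0,y]$ we have $\ddot\pi_0=\Lambda\dot\pi_0-\dot\pi_1\ge\Lambda\dot\pi_0$, so $\dot\pi_0$ can change sign only from negative to positive. For finite $T$ we also have $\pi_0(y)\le\delta$. Hence $\pi_0\le\delta$ after $x_0$, and $\dot\pi_0\le0$ before $x_0$. For $T=\infty$, $\dot\pi_0=0$. Before $x_0$, therefore, $\pi_1\ge\Lambda\pi_0-\lambda\ge\delta-\lambda\kappa$.

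Differentiating $g\bar u=\pi_0-\pi_1$ gives
$$g\dot{\bar u}=(\delta-\lambda\kappa)\bar u-\pi_1=g\big(1-\bar\alpha(t,\bar u)\big).$$
It also gives $g\dot{\bar u}=\dot\pi_0+\dot g(1-\bar u)\le0$. Thus $\bar\alpha(t,\bar u)\ge1$. Finally, $\bar\alpha(t,1)=\lambda\kappa/g\ge1$, and $\bar\alpha$ is affine in $u$. ∎

**Lemma A.2.** *Let $z$ be a bounded process with bounded drift $\mu$ on a compact interval.*

*(i) If $z$ is scalar and nonnegative, then $\mu\ge0$ almost everywhere on $\{z=0\}$.*

*(ii) Take a grid $(t_i)$ with mesh $\Delta$ and $O(1/\Delta)$ points. Write $E_i=E[\,\cdot\mid\mathcal G_{t_i}]$ and $\epsilon_i=\Delta^2+\int_{t_i}^{t_{i+1}}E_i|z_t-z_{t_i}|dt$. Then $\sum_iE\epsilon_i=O(\sqrt\Delta)$.*

*Proof.* (i) For almost every $t$, $s^{-1}E[z_{t+s}-z_t\mid\mathcal G_t]\to\mu_t$ in $L^1$ as $s\downarrow0$. The left side is nonnegative on $\{z_t=0\}$.

(ii) Let $v_i$ be the second moment of the martingale increment over step $i$. Then $E\epsilon_i\le O(\Delta^2)+\Delta\sqrt{v_i}$, and $\sum_iv_i$ is bounded. Apply the Cauchy–Schwarz inequality. ∎

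### A.1 Proof of Lemma 1

With one breakthrough, the chaser's payoff is $v-\hat c$ times her winning probability, so she does not quit. After a breakthrough at $t$, this probability is at least $(1-e^{-\Lambda(T-t)})/\Lambda$, with equality if the leader exerts full effort.

For $t<y$ the bound exceeds $\varphi$, so continuing until $y$ is strictly better than quitting. For $t>y$ we have $W_t\le1-e^{-\lambda(T-t)}<\delta$ whatever the leader believes. He then exerts full effort, and pursuing a first breakthrough has a strictly negative flow payoff. ∎

### A.2 Proof of Lemma 2

For stopping times $\sigma\in[t,\tau_2\wedge T]$,
$$1-W_t=E\big[e^{-(A_\sigma-A_t)}(1-W_\sigma)\mid\mathcal G_t\big]. \tag{7}$$

*Upper bound.* Let $\sigma$ be the first date from $t$ on with $W\le\delta$. Effort is zero before $\sigma$, so (7) gives $W_t\le\delta$. The other upper bound is the value of full effort.

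*Lower bound.* Let $\omega_t=\min\{\delta,\pi_s(t)\}$ when the chaser has $s$ breakthroughs, and $\omega=0$ at $\tau_2\wedge T$. The $\mathcal F$-drift of $e^{-\lambda t}(1-\omega_t)$ is $e^{-\lambda t}$ times

- $\delta-\lambda\kappa$, if $s=1$ and $t<x_1$;
- $\max\{g,0\}-\lambda\kappa$, if $s=0$ and $t<x_0$;
- $0$ otherwise.

The first is nonpositive because then $\delta\le\pi_1\le\lambda/\Lambda$. The second is nonpositive by Lemma A.1. Let $\sigma$ be the first date from $t$ on with $W\ge\delta$, or $\tau_2\wedge T$ if that is earlier. Then $a=\lambda$ before $\sigma$, and $W_\sigma\ge\omega_\sigma$. Optional stopping in (7) gives $W_t\ge E[\omega_t\mid\mathcal G_t]$.

*Uniqueness.* Given equilibria $(a,W)$ and $(\tilde a,\tilde W)$, let $\sigma$ be the first date from $t$ on with $W\le\tilde W$. Before $\sigma$ we have $\tilde W<W\le\delta$, so $\tilde a=\lambda\ge a$. Then (7) gives $W_t\le\tilde W_t$, and by symmetry $W=\tilde W$. By (7), $1-W$ has drift $a(1-W)$, so $W$ determines $a$.

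After $x_0$, both bounds in (2) equal the value of full effort, so $a=\lambda$. ∎

### A.3 Proof of Lemma 3

Before $y$, the drifts of $q$, $M$ and $MW$ are $-(1+a)q$, $-aM-(M-q)$ and $-aM$. Hence
$$\Sigma:=M(\delta-W)\ge0\quad\text{has drift}\quad \kappa aM-\delta(M-q). \tag{8}$$
The inequalities $q\le m\le\bar uq$ follow by rearranging (2).

Define $\alpha$ by (3). Then $a\le\lambda$ gives $\alpha\le\bar\alpha$. By (1), $an=\lambda n$. Using (6), the drift of $n=\Sigma/g$ is
$$\frac{\kappa am-\delta(m-q)}g+\frac{\lambda\kappa-\delta-\dot g}{g}\,n=\alpha q-\Lambda n .$$
The other two drifts follow by substitution. Where $q>0$ and $n>0$, we have $\alpha=\bar\alpha\ge1$. Where $n=0$, Lemma A.2(i) gives $\alpha\ge0$. ∎

### A.4 Proof of Lemma 4

For $t\le y$, we have $\Pr(\tau_1>t)=e^{-t}$ and $\Pr(t-d<\tau_1\le t<\tau_2)=de^{-t}$. Announcements occur with density $(1-\dot d)e^{-t}=\alpha e^{-t}$. The uninformed leader thus loses at rate $1-1/u$ and receives news at rate $\alpha/u$.

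Under the proposed effort, $W=\pi_s\le\delta$ after an announcement and after $x_0$. Otherwise,
$$\dot W=-a(1-W)+(1-1/u)W+(\alpha/u)(W-\pi_1).$$
By (3), the constant $\delta$ solves this linear equation. It is the relevant solution because $W(x_0)=\delta$ when $T<\infty$, and because it is the only bounded solution when $T=\infty$. An atom of announcements at $x_1>0$ leaves $W$ unchanged, since $\pi_1(x_1)=\delta$.

Also $a\in[0,\lambda]$. After $x_1$ this follows from $0\le\alpha\le\bar\alpha$, and before $x_1$ from $\theta\le\lambda$. So (1) holds. The unconditional masses $q$, $m=uq$ (unannounced) and $n$ (announced) solve (4) as differential equations, and $Q=m+n$.

Admissible schedules are equi-Lipschitz on compact subsets of $(x_1,x_0]$, and the constraints pass to limits. Along a convergent sequence, the uninformed leader's effort converges weakly. The announcement date converges for all but countably many values of $\tau_1$. Dominated convergence in $Q(t)=EM_t$ completes the proof. ∎

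The same computation shows that the hidden contest has the outcome of the admissible schedule with $u=\min\{1+t,\bar u\}$ on $(x_1,x_0]$. In both, effort is $\theta t/(1+t)$ until $1+t$ reaches $\bar u$, and $\lambda$ afterward.

### A.5 Proof of Theorem 1

Fix a policy and its equilibrium. Step 1 handles dates at which $g$ is nonpositive or small. Steps 2 to 5 show that a delay schedule nearly minimizes any weighted sum of values of $Q$. Step 6 passes to dominance at all dates.

#### Step 1: The initial phase

Suppose $g(0)\le0$, so that $\theta\le\lambda$. Let $(q^\circ,M^\circ)$ solve
$$\dot q=-q-\theta q(M-q)/M,\qquad \dot M=-(1+\theta)(M-q) \tag{9}$$
from $(1,1)$. This is the path under an admissible schedule that has so far been silent. We claim that for $s\le x_0$, $b_0\ge0$ and $b_1\in\mathbb R$,
$$E(b_0q_s+b_1M_s)^+\ge(b_0q^\circ_s+b_1M^\circ_s)^+-C(b_0+|b_1|)\,s\,g(s)^+, \tag{10}$$
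where $C$ is uniform over bounded $s$.

Let $\varrho=aM-\theta(M-q)$. It is nonnegative where $\Sigma>0$, because there $a=\lambda$. It is nonnegative where $\Sigma=0$, by (8) and Lemma A.2(i). By (8) and (2),
$$\kappa E\int_0^s\varrho\,dt\le E\Sigma_s\le g(s)^+\Pr(\tau_1\le s)\le s\,g(s)^+ .$$
The drift of $z=(q,M)$ differs by at most $2\varrho$ from the field (9), which is Lipschitz on $0\le q\le M$.

Let $U(t,z)$ be the value of $(b_0q+b_1M)^+$ after following (9) from $z$ for time $l=s-t$. For $l>0$ and $Y=1+lq/M$,
$$U=Me^{-(1+\theta)l}\,Y^\theta(B_1Y-B_0)^+,\qquad B_0=b_0/l,\quad B_1=B_0+b_1 .$$
Where $B_1Y>B_0$, the function $Y^\theta(B_1Y-B_0)$ has second derivative
$$\theta Y^{\theta-2}\big[(1+\theta)(B_1Y-B_0)+2B_0\big]\ge0 .$$
Hence $U$ is convex in $z$. It is also Lipschitz in $z$, with constant $O(b_0+|b_1|)$, and constant along (9). On a grid of $[0,s]$, Jensen's inequality therefore gives
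$$E_iU(t_{i+1},z_{t_{i+1}})\ge U(t_i,z_{t_i})-C(b_0+|b_1|)\Big(\epsilon_i+E_i\int_{t_i}^{t_{i+1}}\varrho\,dt\Big).$$
Summing and letting $\Delta\to0$ proves (10).

If $x_1=\infty$, then (10) with $(b_0,b_1)=(0,1)$ proves the theorem with $d(t)=t$. Assume from now on that $x_1<\infty$.

#### Step 2: A backward recursion

Let $\mathcal T$ be a finite set of dates. If $T<\infty$, put $H=x_0$ and include $H$ in $\mathcal T$. Otherwise put $H=\max\mathcal T>0$. Fix $\eta\in(0,1)$ and weights $w_s\ge0$ on $\mathcal T$, with $w_H\ge\eta$ and $\sum_s w_s\le2$. Set $w_s=0$ off $\mathcal T$.

Let $t_0=0$ if $g(0)>0$. Otherwise let $t_0=x_1+\varepsilon<H$, with $\varepsilon>0$ so small that $\bar u(t_0)>1+t_0$. This is possible because $\bar u\to\infty$ as $t\downarrow x_1$. Define
$$h(t)=\sum_{s\ge t}w_se^{-\Lambda(s-t)} .$$
Both $h$ and $\gamma$ are bounded away from zero on $[t_0,H]$. By (4),
$$\sum_{s\ge t_0}w_sQ(s)=E\Big[h(t_0)n_{t_0}+\sum_{t_0\le s<H}w_sm_s+\int_{t_0}^Hh\alpha q\,dt+h_0m_H\Big]. \tag{11}$$
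If $T=\infty$, then $h_0=h(H)$. If $T<\infty$, then $m_H=q_H$, and $h_0\in[h(H),2]$ is the weighted survival probability from $H$ on, under full effort and starting with no chaser breakthrough.

Take a grid $t_0<\dots<t_L=H$ containing $\mathcal T\cap[t_0,H]$, with mesh $\Delta$ and $L=O(1/\Delta)$. Constants in $O(\cdot)$ may depend on $\mathcal T$, $\eta$ and $\varepsilon$, but not on $w$. Let $I_i=[1,\bar u(t_i)]$.

For a function $J(u)$ at a given date, interpreted as future loss per unit of $q$, write
$$j=\frac Ju,\quad P=h-J',\quad \xi=1-\frac hj,\quad S=\gamma j-P,\quad K=u^\gamma\Big(J-\frac{hu}{1+\gamma}\Big).$$
Note that $K'=u^\gamma S$. Call a Lipschitz function $J$ *regular* if it is convex, $j\ge h$, $P\ge0$, and almost everywhere
$$uJ''\ge\gamma P+\min\{\xi P,\gamma(j-h)\},\qquad\text{equivalently}\qquad uS'\ge-\xi\max\{S,0\}. \tag{12}$$
Regular functions have three properties.

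(a) The maximum of two regular functions is regular. Almost everywhere, it agrees with one of them to second order.

(b) Adding $wu$ to $J$ and $w\geq 0$ to $h$ preserves regularity. This lowers $\xi$ and leaves $J''$, $P$ and $j-h$ unchanged.

(c) $K$ is positive, and is first nonincreasing and then nondecreasing. Indeed, the singular part of $dS$ is nonnegative by convexity, and $S'\ge0$ where $S\le0$. So $S$ cannot pass from nonnegative to negative values.

Start from $J_L(u)=h_0u$. This is regular when $T=\infty$. When $T<\infty$, $I_L=\{1\}$ and only $j\ge h$ is required. Given a regular $J_{i+1}$ on $I_{i+1}$, let $\hat u$ minimize its $K$, and set
$$K^\downarrow(u)=K(\min\{u,\hat u\})\ \ (u\ge1),\qquad K^\uparrow(u)=K(\max\{u,\hat u\})\ \ (0<u\le\bar u(t_{i+1})).$$
These do not depend on the choice of $\hat u$. Let $J^\downarrow$ and $J^\uparrow$ be the corresponding loss functions.

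Within the step, $\dot h=\Lambda h$. The future loss under a rule $\alpha(t,u)$ solves
$$DJ=(1+a)J-\alpha h,\qquad D=\partial_t+(1-\alpha)\partial_u, \tag{13}$$
with $a$ given by (3). Let $\mathsf N$ carry a function from $t_{i+1}$ back to $t_i$ under $\alpha=0$ (no news). Let $\mathsf F$ do so under $\alpha=\bar\alpha$ (full effort). Define, on $I_i$,
$$J_i=w_{t_i}u+\max\{\mathsf NJ^\downarrow,\ \mathsf FJ^\uparrow\}. \tag{14}$$

#### Step 3: For small $\Delta$, every $J_i$ is regular

We first record a uniform bound. Let $\Gamma$ be the maximum of $\gamma$ on $[t_0,H]$, and let $\|J\|=\operatorname{ess\,sup}\max\{j,|P|/\Gamma\}$. Characteristics starting in $I_i$ end within $O(\Delta)$ of $I_{i+1}$. On $I_{i+1}$, flattening $K$ lowers $j$, and on the flat parts $P=\gamma j$. Along characteristics, $(j,P,h)$ solves a linear system with bounded coefficients. Hence $\|J_i\|\le(1+O(\Delta))\|J_{i+1}\|+w_{t_i}$. Throughout the induction, $j$ and $P$ are thus bounded independently of $\Delta$ and $w$.

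Both operators compose with an increasing affine map and multiply by a smooth positive factor, and $\mathsf F$ adds a smooth term. They therefore keep the singular part of $dJ'$ nonnegative. It suffices to compute at points of twice differentiability. Both computations rest on the inequality
$$\chi:=\frac{\pi_1+\dot gu}{\kappa}\ge\frac{\pi_1+\dot g}{\kappa}=\lambda(1+\gamma)\ge1+\gamma\qquad(u\ge1). \tag{15}$$
This is where $\lambda\ge1$ is used. For small $\Delta$, it also gives $\chi>1$ when $u\ge1-O(\Delta)$.

*Full effort.* The function $J^\uparrow$ is convex and has $j\ge h$, $P\ge0$ and $S\ge0$. It also satisfies
$$R:=uJ''-(\gamma+\xi)P\ge0,$$
by (12) to the right of $\hat u$, and with equality on the flat part. Under $\alpha=\bar\alpha$ we have $a=\lambda$ and, by (6), $\bar\alpha'=\dot g/g-\Lambda$. Equation (13) and its derivatives give
$$D(J-hu)=\Lambda(J-hu)-h,\qquad DP=\frac{\dot g}gP,$$
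$$D(uJ'')=\Big(\frac{\dot g}g-\frac{\pi_1}{gu}\Big)uJ'',\qquad D\xi=\frac{(1-\xi)(\bar\alpha\xi-1)}u .$$
The first two equations preserve $j\ge h$ and $P\ge0$ backward in time. Since $\bar\alpha\ge0$ on $(0,\bar u]$, the last gives $D\xi\ge-1/u$. Moreover,
$$DR=\Big(\frac{\dot g}g-\frac{\pi_1}{gu}\Big)R-P\Big[\frac{(\gamma+\xi)\pi_1}{gu}+\dot\gamma+D\xi\Big].$$
The bracket is at least $(\chi-1)/u>0$. So $R\ge0$ is preserved backward, and $\mathsf FJ^\uparrow$ is regular.

*No news.* Let $Z=J'+\gamma j=S+h$. For $J^\downarrow$, the function $Z$ is nondecreasing, $Z\le h$, and $j\ge h/(1+\gamma)$. Under $\alpha=0$, equation (13) gives
$$Dj=(1+a-1/u)j,\qquad DZ=(1+a)Z+\chi j/u .$$
Differentiating the second equation, and using $uj'=Z-(1+\gamma)j$, yields
$$DZ'=(1+a)Z'+\frac{(\theta+\chi)(Z-j)-\gamma(\chi-1)j}{u^2}. \tag{16}$$

Along every characteristic, $Z\le h+O(\Delta)$. Thus $P\ge\gamma h/(1+\gamma)-O(\Delta)>0$, so $\mathsf NJ^\downarrow-hu$ is decreasing. The set on which it is nonnegative is an initial interval, possibly empty.

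Along a characteristic starting in that interval, $Z-j\le O(\Delta)$. By (15), the numerator in (16) is then at most $O(\Delta)-\gamma^2j<0$. So $Z'\ge0$ is preserved backward. On the initial interval we therefore have
$$uJ''=uZ'+\gamma(P+j-h)\ge\gamma(P+j-h).$$
This gives convexity and (12) there. The function $hu$ is regular and has a larger slope, so $\max\{\mathsf NJ^\downarrow,hu\}$ is regular.

In these statements $h$ is evaluated at $t_i+$. Since $\mathsf FJ^\uparrow\ge hu$, properties (a) and (b) show that $J_i$ is regular.

#### Step 4: A deterministic path nearly attains $J_0$

Consider a deterministic solution of (4) over one step, with bounded $\alpha$, starting from $(q,m)=(1,u)$. Along it, $\dot u=1-\alpha$. Give it the terminal loss associated with a bounded function $\tilde K$, namely
$$\frac{hm}{1+\gamma}+q^{1+\gamma}m^{-\gamma}\tilde K(m/q).$$
Relative to $\alpha=0$, the terminal $(q,m)$ moves by $-(\gamma/u,\,1+\gamma)\int\alpha\,dt+O(\Delta^2)$. To first order, this leaves $q^{1+\gamma}m^{-\gamma}$ unchanged, and it lowers $hm/(1+\gamma)$ by exactly the flow loss $\int h\alpha q\,dt$. Hence the flow loss plus the terminal loss equals
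$$\mu_i(u)+\nu_i(u)\tilde K(u_{\rm end})+O(\Delta^2), \tag{17}$$
where $\mu_i$ and $\nu_i>0$ are bounded and depend on neither $\alpha$ nor $\tilde K$.

Let $u^{\mathsf F}\le u^{\mathsf N}$ be the endpoints under the two rules, and let $B_i(u)=[u^{\mathsf F},u^{\mathsf N}]\cap I_{i+1}$. This set is nonempty by Lemma A.1. By (c),
$$\max\{K^\downarrow(u^{\mathsf N}),K^\uparrow(u^{\mathsf F})\}=\min_{B_i(u)}K .$$
So (14) and (17) give
$$J_i(u)=w_{t_i}u+\mu_i(u)+\nu_i(u)\min_{B_i(u)}K+O(\Delta^2). \tag{18}$$

Let $\tilde u$ be the mean of the density proportional to $(\min K+\Delta^2-K)^+$ on $I_{i+1}$, with $\tilde u=1$ if $I_{i+1}=\{1\}$. By (c), $K(\tilde u)\le\min K+\Delta^2$. During the step, use
$$\alpha=0\ \text{ while }u<\tilde u,\qquad \alpha=\bar\alpha\ \text{ while }u>\tilde u,\qquad \alpha=1\ \text{ once }u=\tilde u .$$
By Lemma A.1, this path satisfies $1\le u\le\bar u$ and $0\le\alpha\le\bar\alpha$. It ends at the point of $B_i(u)$ nearest to $\tilde u$. By (c), that point minimizes $K$ on $B_i(u)$ up to $\Delta^2$.

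Summing (17) and (18) over the steps, the resulting path from any $u\in I_0$ has loss $J_0(u)+O(\Delta)$. The weights sum to at most $2$, so $J_0(1)\le3$ for small $\Delta$.

The functions $K^\downarrow$ and $K^\uparrow$ are running minima of $K$. Hence each $J_i$, each $\tilde u$ and the whole path depend continuously on $w$, in the uniform norm.

#### Step 5: No policy does much better

Return to the given policy. Let $z=(q,m)$ and $V_i(z)=qJ_i(m/q)$, with $V_i(0)=0$. By Step 3, $V_i$ is convex on the cone $q\le m\le\bar u(t_i)q$. Extend $V_{i+1}$ to a slightly larger cone by holding $K$ constant outside $I_{i+1}$. The extension is uniformly Lipschitz.

Write $\alpha_t=\vartheta_t\bar\alpha(t,u_t)$ with $\vartheta_t\in[0,1]$. Within a step, the drift of $z$ and the flow loss are affine in $\vartheta$ and Lipschitz in $(t,z)$. Let $\bar\vartheta$ be the $E_i$-expectation of the time average of $\vartheta$ over the step. Consider the deterministic path from $z_{t_i}$ with constant control $\bar\vartheta\bar\alpha(t_i,u_{t_i})$.

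Its endpoint and flow loss are within $O(\epsilon_i)$ of $E_iz_{t_{i+1}}$ and $E_i\int h\alpha q\,dt$. Its terminal ratio is within $O(\Delta^2)$ of $[u^{\mathsf F},u^{\mathsf N}]$. Jensen's inequality on the original cone, followed by (17) and (18), gives
$$w_{t_i}m_{t_i}+E_i\Big[\int_{t_i}^{t_{i+1}}h\alpha q\,dt+V_{i+1}(z_{t_{i+1}})\Big]\ge V_i(z_{t_i})-O(\epsilon_i).$$
The inequality is trivial if $z_{t_i}=0$. By (11) and Lemma A.2(ii),
$$\sum_{s\ge t_0}w_sQ(s)\ge E\big[V_0(z_{t_0})+h(t_0)n_{t_0}\big]-O(\sqrt\Delta). \tag{19}$$

Let $d^w$ be the admissible schedule that is silent until $t_0$ and then follows Step 4 from $u=1+t_0$. If $T=\infty$, keep it constant after $H$. We claim that
$$\sum_{s\in\mathcal T}w_s\big(Q^{d^w}(s)-Q(s)\big)\le\eta\quad\text{for all }w\text{ as in Step 2}, \tag{20}$$
provided that first $\varepsilon$ and then $\Delta$ is chosen small.

If $t_0=0$, then $z_0=(1,1)$ and $n_0=0$. The claim follows from (19) and Step 4.

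If $t_0>0$, let $b_0+b_1u$ be a supporting line of $J_0$ at $1+t_0$. Regularity and $J_0(1)\le3$ give
$$-3/t_0\le b_1\le h(t_0),\qquad 0\le b_0\le3+3/t_0 .$$
Thus $V_0+hn\ge(b_0q+b_1M)^+$ at $t_0$. By (10), the expectation in (19) is at least $q^\circ_{t_0}J_0(1+t_0)-Cg(t_0)$, with $C$ independent of $\varepsilon$. For $s<t_0$, (10) also gives $Q(s)\ge Q^{d^w}(s)-Cg(t_0)$. Since $g(t_0)\to0$ as $\varepsilon\to0$, Step 4 yields (20).

#### Step 6: Dominance at every date

We use the standard excess-demand argument of Gale, Nikaido and Debreu. For a probability vector $\bar w$ on $\mathcal T$, obtain $w$ by adding $\eta$ to the weight at $H$. Define
$$X_s(\bar w)=Q^{d^w}(s)-Q(s)-2\eta .$$
The map $X$ is continuous by Step 4 and Lemma 4, and $\bar w\cdot X(\bar w)\le0$ by (20).

By Brouwer's theorem, $\bar w\mapsto(\bar w+X^+)/(1+\sum_sX_s^+)$ has a fixed point. There, $X^+=\bar w\sum_sX^+_s$. If $X^+\ne0$, then $X_s>0$ on the support of $\bar w$, which contradicts $\bar w\cdot X\le0$. So some admissible schedule satisfies $Q^d\le Q+2\eta$ on $\mathcal T$.

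Let $\eta\to0$ while $\mathcal T$ increases to a dense set. Lemma 4 provides an admissible limit with $Q^d\le Q$ on that set. Both functions are continuous, so the inequality holds at every date. ∎

### A.6 Proof of Corollary 1

By Theorem 1, it suffices to optimize over admissible schedules. Take a maximizing sequence and a limit as in Lemma 4. The laws of $\tau$ have densities bounded by $\Lambda$ on $[0,T)$. If $T=\infty$, then also $Q(t)\le(1+t)e^{-t}$. Pointwise convergence of $Q$ therefore implies convergence of the expected payoff. ∎

### A.7 Proof of Theorem 2

**Part (i):** Here $x_1=\infty$, so $d(t)=t$ is the only admissible schedule. Apply Theorem 1.

**Part (ii):** Here $\gamma>0$ is constant, and
$$1+\gamma=\frac1{1-k},\qquad 1+\theta=\Lambda(1+\gamma),\qquad \theta-\gamma=\lambda(1+\gamma),\qquad \bar u=\frac\lambda{k\Lambda}>1 .$$
By Theorem 1, we minimize $\int_0^\infty e^{-rt}(m+n)dt$ over admissible schedules. By (4),
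$$\int_0^\infty e^{-rt}n\,dt=\frac1{r+\Lambda}\int_0^\infty e^{-rt}\alpha q\,dt,\qquad (1+\gamma)\alpha q=-\dot m-(1+\theta)(m-q).$$
Integration by parts gives
$$(r+\Lambda)(1+\gamma)\int_0^\infty e^{-rt}Q\,dt=1+\int_0^\infty e^{-rt}q\,(\gamma ru+1+\theta)\,dt. \tag{21}$$

Again by (4), whatever $\alpha$ is, $e^{-rt}qu^{-\gamma}$ decays at the rate
$$\rho(u)=r+1+\theta-(\theta-\gamma)/u>0 .$$
Use the clock $s=\int_0^t\rho(u)\,dt$. The last integral in (21) becomes
$$\int_0^\infty e^{-s}F(u(s))\,ds,\qquad F(u)=\frac{u^\gamma(\gamma ru+1+\theta)}{\rho(u)} .$$
Let $\Psi(u,r)$ be the left side of (5) minus the right side. Differentiation shows that $F'(u)$ has the sign of
$$k(ru+\Lambda)\big[(\Lambda+(1-k)r)u-\lambda\big]-(1-k)\lambda(kru+\Lambda)=\Psi(u,r).$$
So $F$ is strictly decreasing on $[1,1+d^*]$ and strictly increasing afterward.

The constraint $\dot u\le1$ implies $\int_1^{u(s)}\rho(x)\,dx\le s$, with equality under silence. The path that is silent until $u=1+d^*$ and then stays there thus minimizes $F(u(s))$ at every $s$. It is the only path that does so.

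It remains to check admissibility. We have $\Psi(\bar u,0)=0$, and for $u\ge1$,
$$\partial_r\Psi=ku\big[(\Lambda+2(1-k)r)u+1-k-\lambda\big]>0 .$$
Hence $1+d^*<\bar u$, and the path is admissible by Lemma A.1.

**Part (iii):** The hidden contest has the outcome of $u=\min\{1+t,\bar u\}$, which is not the optimal path. The public contest is optimal exactly when $d^*=0$, that is, when $\Psi(1,r)\ge0$. This is the condition $r\ge\bar r$. The monotonicity of $d^*$ follows from $\partial_r\Psi>0$. ∎

### A.8 Proof of Corollary 2

As $T\to\infty$, the functions $\pi_s$, $\bar u$ and $\bar\alpha$ converge locally uniformly to their infinite-horizon values. Also $x_0\to\infty$ and $g\ge k/\Lambda>0$. As in Lemma 4, any sequence of admissible schedules has a subsequence converging locally uniformly to a schedule that is admissible for $T=\infty$. Discounted payoffs converge along it.

The schedule with $u=\min\{1+t,1+d^*,\bar u(t)\}$ on $[0,x_0]$ is admissible for each large $T$, and it converges to the optimum of Theorem 2. Every limit of optimal schedules is therefore optimal for $T=\infty$, and so equals $\min\{t,d^*\}$. The schedule that reproduces the hidden contest has a different limit. So does the public schedule when $r<\bar r$. ∎
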